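\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\dopt}{\delta_{\mathrm{OPT}}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Thresholding and Smoothing: A Short Proof of Optimal Composition for Bounded Range and Pure DP Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exponential mechanisms satisfy a strengthening of differential privacy (DP), called bounded range (BR), under which privacy loss accumulates more slowly. Cesar and Rogers determined the optimal privacy guarantee for a batch that mixes $\eps$-BR and $\eps$-DP mechanisms. Their proof follows that of Dong, Durfee, and Rogers for BR mechanisms alone. It rests on an averaging lemma, which makes the worst case parameters equal, and on an inductive derivative computation, which locates their common value. We give a short, self-contained proof that needs neither. Once a threshold test is fixed, a single identity shows that the parameters can be moved to their optimal value one at a time, as in the classical smoothing proof of the inequality of arithmetic and geometric means. The proof covers every ordering of the mechanisms and every real value of the global privacy parameter, and it allows the pure DP mechanisms to be selected adaptively.
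\end{abstract}

\tableofcontents

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} limits how much the outcome of a computation can reveal about one person's data. A dataset is rarely queried only once, so the guarantee that matters is the one for the whole sequence of queries. Composition theorems supply this guarantee, and an optimal composition theorem says exactly how many queries a given privacy budget can support.

For general DP mechanisms, the optimal bounds are due to Kairouz, Oh, and Viswanath \cite{KOV17} and to Murtagh and Vadhan \cite{MV18}. Better bounds hold for the exponential mechanism \cite{MT07}, which Durfee and Rogers \cite{DR19} showed to have \emph{bounded range} (BR). Dong, Durfee, and Rogers \cite{DDR20} found the optimal bound for non-adaptively selected $\eps$-BR mechanisms and showed that adaptivity can strictly increase it. More recently, Harrison and Manurangsi \cite{HM25} found the exact concentrated DP parameter of the BR class, and Ganev et al.\ \cite{GDG26} found its trade-off function and a dominating privacy loss distribution. These last two works describe a single BR mechanism. Their results compose to give upper bounds, rather than the exact non-adaptive value.

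A system for top-$k$ queries typically uses both kinds of mechanism: exponential mechanisms select the elements, and Laplace mechanisms release their counts. Cesar and Rogers \cite[Theorem~3]{CR21} gave the optimal bound for such a mixture, with $m$ mechanisms that are $\eps$-DP and $k-m$ that are $\eps$-BR, all chosen in advance. That theorem is our subject. We do not treat the other results of their paper.

The only proof that we know of follows the plan of \cite[Section~5]{DDR20}. It first reduces each BR mechanism to a randomized response with an unknown parameter in $[0,\eps]$. It then shows that averaging two of these parameters cannot decrease the optimal $\delta$. This is Lemma~4.4 of \cite{CR21}, stated there as a generalization of Lemma~5.4 of \cite{DDR20}, whose proof takes several pages of an appendix. Finally, it differentiates a family of partial binomial sums in the one remaining parameter. The derivatives are evaluated by a long induction (Lemma~4.5 and Appendix~B of \cite{CR21}), and their zeros are the candidates for the worst case.

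Our contribution is to replace the last two steps with one identity. We fix a threshold test \emph{before} making the parameters equal. As a function of one parameter $s_r$, the value of the test is then
\[
A+w\,(e^{s_r}-1)(e^{u}-1),\qquad w\ge 0,
\]
where $u$ is a constant $c$ minus the sum of all $k-m$ parameters. Bringing $s_r$ and $u$ closer together, with their sum fixed, can only increase this expression. So $u$ acts as one extra parameter, and the best choice shares $c$ equally among $k-m+1$ numbers, as far as the interval $[0,\eps]$ permits. This shows at once that the parameters should be equal and what their value should be. It also explains the denominator $k-m+1$ in the theorem. We take no derivatives, and binomial coefficients appear only when the answer is written out.

Several ingredients are borrowed. The reduction to generalized randomized response is from \cite{DDR20}, building on \cite{KOV17,MV18}. We reprove it using the chord bound for convex functions, as in \cite{Hoe63}, applied round by round, as for dominating pairs \cite{ZDW22}. The values of threshold tests, with all parameters equal, are the partial sums that \cite{DDR20,CR21} differentiate. Isolating the event on which one bit decides a test is the device behind the Margulis--Russo formula \cite{Rus81}. Moving one number at a time to the mean is a classical proof of the inequality of arithmetic and geometric means; see \cite[Section~2.6]{HLP52} and \cite{Dij}. What we believe to be new is the identity above and its use in Lemma~\ref{lem:smooth}. No result from these works is assumed in the proofs.

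\section{Preliminaries}

We work with a data universe that carries a symmetric neighbor relation $x\sim x'$ and has at least one pair of distinct neighbors. Throughout, $\eps>0$ and $\eps_g\in\R$ are fixed. We write $[z]_+=\max\{z,0\}$, and $\one$ is the all-ones vector.

\begin{definition}[Dwork et al.\ \cite{DMNS06}]
A mechanism $M$ is $(\eps_g,\delta)$-DP if
\[
\Pr[M(x)\in B]\le e^{\eps_g}\Pr[M(x')\in B]+\delta
\]
for all $x\sim x'$ and all events $B$. It is $\eps$-DP, or pure DP, if it is $(\eps,0)$-DP.
\end{definition}

The \emph{privacy loss} of $M$ at $(x,x')$ is the logarithm of the likelihood ratio of $M(x)$ to $M(x')$. Thus $M$ is $\eps$-DP exactly when this loss always lies in $[-\eps,\eps]$. Statements about likelihood ratios are meant almost surely.

\begin{definition}[Durfee and Rogers \cite{DR19}]
A mechanism is $\eps$-BR if, for each pair $x\sim x'$, its privacy loss takes values in an interval of length $\eps$.
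\end{definition}

A likelihood ratio has mean $1$ under $M(x')$, so this interval contains $0$. It therefore has the form $[t-\eps,t]$ with $t\in[0,\eps]$. We call $t$ the \emph{offset}. It may depend on $M$, $x$, and $x'$.

\begin{definition}[Generalized Randomized Response \cite{DDR20}]
For $\eta>0$ and $t\in[0,\eta]$, let $q_{\eta,t}=\frac{1-e^{t-\eta}}{1-e^{-\eta}}$. The mechanism $\RR_{\eta,t}:\{0,1\}\to\{0,1\}$ outputs $0$ with probability $q_{\eta,t}$ on input $0$, and with probability $e^{-t}q_{\eta,t}$ on input $1$.
\end{definition}

Directly from the definition, for $y\in\{0,1\}$,
\begin{equation}\label{eq:rr}
\Pr[\RR_{\eta,t}(0)=1]=\frac{e^{t}-1}{e^{\eta}-1},
\qquad
\Pr[\RR_{\eta,t}(0)=y]=e^{t-\eta y}\,\Pr[\RR_{\eta,t}(1)=y].
\end{equation}
In particular, $\RR_{\eps,t}$ is $\eps$-BR and $\RR_{2\eps,\eps}$ is $\eps$-DP.

For distributions $P\ll Q$, define
\begin{equation}\label{eq:hockey}
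H(P,Q)=\sup_B\big\{P(B)-e^{\eps_g}Q(B)\big\}=\E_Q\Big[\tfrac{dP}{dQ}-e^{\eps_g}\Big]_+ .
\end{equation}
The equality holds because the supremum is attained on the event $\{dP/dQ>e^{\eps_g}\}$.

\begin{definition}[Optimal Privacy Parameters \cite{DDR20}]
For a class $\mathcal M$ of mechanisms, $\dopt(\mathcal M;\eps_g)$ is the least $\delta\ge0$ for which every member is $(\eps_g,\delta)$-DP. Equivalently, it is the supremum of $H(M(x),M(x'))$ over $M\in\mathcal M$ and ordered pairs $x\sim x'$.
\end{definition}

\section{Optimal Non-adaptive Composition Bounds}

Consider $k$ rounds, of which $m$ run $\eps$-DP mechanisms and $n=k-m$ run $\eps$-BR mechanisms. The order of the two types is arbitrary but fixed in advance, and so are the BR mechanisms. The DP mechanisms may be fixed in advance or may depend on earlier outcomes. The composed mechanism releases all $k$ outcomes.

\subsection{Reduction to Randomized Response}

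For $\bs\in[0,\eps]^n$, run $\RR_{\eps,s_1},\dots,\RR_{\eps,s_n}$ and then $m$ copies of $\RR_{2\eps,\eps}$, independently and on the same input bit. Let $P_\bs$ and $Q_\bs$ be the laws of the outcome $y\in\{0,1\}^k$ on inputs $0$ and $1$, respectively, and put $\delta(\bs)=H(P_\bs,Q_\bs)$.

\begin{lemma}\label{lem:reduce}
For any composed mechanism $M$ as above and any $x\sim x'$, there is an $\bs\in[0,\eps]^n$ with $H(M(x),M(x'))\le\delta(\bs)$.
\end{lemma}

\begin{proof}
Draw the outcomes from $M(x')$. The likelihood ratio of $M(x)$ to $M(x')$ is $X_1\cdots X_k$, where $X_r$ is the likelihood ratio of round $r$ given the earlier outcomes. Given those outcomes, $X_r$ has mean $1$ and lies in $[e^{a_r-\eta_r},e^{a_r}]$. Here $(\eta_r,a_r)=(2\eps,\eps)$ in a DP round, while in a BR round $\eta_r=\eps$ and $a_r$ is the offset. These intervals do not depend on the outcomes, because the BR mechanisms are preselected.

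Let $Z_r=e^{a_r-\eta_rY_r}$, where the $Y_r\sim\RR_{\eta_r,a_r}(1)$ are independent of each other and of the outcomes. By \eqref{eq:rr}, $Z_r$ is the likelihood ratio of $\RR_{\eta_r,a_r}$. It has mean $1$ and takes values only at the endpoints of the interval. If $\varphi$ is convex and $g$ is the affine function that agrees with $\varphi$ at these endpoints, then
\[
\E[\varphi(X_r)\mid\text{earlier outcomes}]\le g(1)=\E[\varphi(Z_r)].
\]
For $r=k,k-1,\dots,1$, condition on the outcomes before round $r$ and on $Z_{r+1},\dots,Z_k$, and apply this to $\varphi(z)=[X_1\cdots X_{r-1}\,z\,Z_{r+1}\cdots Z_k-e^{\eps_g}]_+$. We obtain
\[
\E[X_1\cdots X_k-e^{\eps_g}]_+\le\E[Z_1\cdots Z_k-e^{\eps_g}]_+ .
\]
By \eqref{eq:hockey}, the left side is $H(M(x),M(x'))$. The right side does not depend on the order of the factors, so it is $\delta(\bs)$, where $\bs$ lists the $n$ offsets.
\end{proof}

\subsection{The Worst Case for a Fixed Threshold}

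By \eqref{eq:rr}, we have $P_\bs(y)=e^{L(y)}Q_\bs(y)$, where
\begin{equation}\label{eq:loss}
L(y)=\sum_{r=1}^n s_r+\eps\big(m-S(y)\big),
\qquad
S(y)=\sum_{r=1}^{n}y_r+2\sum_{r=n+1}^{k}y_r\in\{0,\dots,k+m\}.
\end{equation}
The loss decreases as $S$ increases, so the tests that matter are thresholds on $S$. For $\ell\in\{0,\dots,k+m\}$, define
\[
F_\ell(\bs)=P_\bs(S\le\ell)-e^{\eps_g}Q_\bs(S\le\ell),
\]
and let
\begin{equation}\label{eq:t}
t_\ell=\text{the point of $[0,\eps]$ nearest to }\ \frac{\eps_g+\eps(\ell+1-m)}{n+1}.
\end{equation}
The next lemma is the heart of the proof.

\begin{lemma}\label{lem:smooth}
For every $\ell\in\{0,\dots,k+m\}$ and every $\bs\in[0,\eps]^n$, we have $F_\ell(\bs)\le F_\ell(t_\ell\one)$.
\end{lemma}

\begin{proof}
Write $\tau=t_\ell$, $c=\eps_g+\eps(\ell+1-m)$, and $u=c-\sum_{r=1}^n s_r$.

Fix $r\le n$ and let $S'=S-y_r$. The event $\{S\le\ell\}$ is the event $\{S'\le\ell\}$ with $E=\{S'=\ell,\ y_r=1\}$ removed. On $E$ we have $S=\ell+1$, so $\eps_g-L=u$ by \eqref{eq:loss}. Hence $e^{\eps_g}Q_\bs(E)=e^uP_\bs(E)$, and removing $E$ adds $(e^u-1)P_\bs(E)$ to the value of the test. Computing $P_\bs(E)$ by independence and \eqref{eq:rr} gives
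\begin{equation}\label{eq:key}
F_\ell(\bs)=A+w\,(e^{s_r}-1)(e^{u}-1),
\end{equation}
where neither
\[
A=P_\bs(S'\le\ell)-e^{\eps_g}Q_\bs(S'\le\ell)
\qquad\text{nor}\qquad
w=\frac{P_\bs(S'=\ell)}{e^\eps-1}\ge0
\]
depends on $s_r$. Replacing $s_r$ by $\tau$ turns $u$ into $u+s_r-\tau$. By \eqref{eq:key}, it changes $F_\ell$ by
\[
w\,\big(e^{s_r}+e^u-e^\tau-e^{u+s_r-\tau}\big)=w\,(e^\tau-e^{s_r})(e^{u-\tau}-1).
\]
This is nonnegative whenever $\tau$ lies between $s_r$ and $u$, endpoints included.

If $\bs\ne\tau\one$, then some coordinate $s_r\neq\tau$ has this property:
\begin{itemize}
\item If $u=\tau$, any coordinate different from $\tau$ will do.
\item If $u>\tau$, then some $s_r<\tau$. Otherwise $c=u+\sum_r s_r>(n+1)\tau$, so $\tau=\eps$ by \eqref{eq:t}, and $\tau\le s_r\le\eps$ for all $r$ forces $\bs=\tau\one$.
\item If $u<\tau$, then some $s_r>\tau$. Otherwise $c<(n+1)\tau$, so $\tau=0$, which again forces $\bs=\tau\one$.
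\end{itemize}
Replace that coordinate by $\tau$, and repeat with the new $\bs$ and $u$. After at most $n$ steps we reach $\tau\one$, and $F_\ell$ has never decreased.
\end{proof}

\subsection{The Optimal Bound}

We can now prove the theorem of Cesar and Rogers, who state it for $\eps_g>0$. We use the convention $0^0=1$.

\begin{theorem}[Cesar and Rogers {\cite[Theorem~3]{CR21}}]\label{thm:main}
Let $\eps>0$, $\eps_g\in\R$, and $0\le m\le k$. Let $\mathcal M$ be the class of non-adaptive compositions of $m$ mechanisms that are $\eps$-DP and $n=k-m$ mechanisms that are $\eps$-BR. With $t_\ell$ as in \eqref{eq:t}, $\dopt(\mathcal M;\eps_g)$ equals
\begin{equation}\label{eq:main}
\max_{\ell\in\{0,\dots,k+m\}}\ \sum_{i=0}^{n}\sum_{j=0}^{m}\binom{n}{i}\binom{m}{j}\,
q_{2\eps,\eps}^{m-j}(1-q_{2\eps,\eps})^{j}\,
q_{\eps,t_\ell}^{n-i}(1-q_{\eps,t_\ell})^{i}
\Big[1-e^{\eps_g-\eps(m-2j-i)-nt_\ell}\Big]_+ .
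\end{equation}
The value is the same for every ordering of the mechanisms fixed before the interaction. It is also unchanged if the $\eps$-DP mechanisms may be selected adaptively.
\end{theorem}

\begin{proof}
We have $\delta(\bs)=\sum_yP_\bs(y)\,[1-e^{\eps_g-L(y)}]_+$. Take $\bs=t_\ell\one$, and group the outcomes by the number $i$ of ones among the first $n$ bits and the number $j$ of ones among the last $m$. This shows that \eqref{eq:main} is $\max_\ell\delta(t_\ell\one)$.

For the upper bound, Lemma~\ref{lem:reduce} leaves us to bound $\delta(\bs)$ for $\bs\in[0,\eps]^n$. The supremum defining $\delta(\bs)$ is attained on $\{L>\eps_g\}$. If this set is empty, then $\delta(\bs)=0$. Otherwise, by \eqref{eq:loss}, it is $\{S\le\ell\}$ for some $\ell\in\{0,\dots,k+m\}$, and Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:chain}
\delta(\bs)=F_\ell(\bs)\le F_\ell(t_\ell\one)\le\delta(t_\ell\one).
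\end{equation}

For the lower bound, fix distinct neighbors $x\sim x'$, and map each dataset to the bit that is $0$ for $x$ and $1$ for all others. Apply $\RR_{\eps,t_\ell}$ to this bit in each BR round and $\RR_{2\eps,\eps}$ in each DP round. This composition is non-adaptive and belongs to $\mathcal M$. In any ordering, it has $H(M(x),M(x'))=\delta(t_\ell\one)$.
\end{proof}

The case $m=0$ is the non-adaptive BR bound of \cite[Theorem~3]{DDR20}, and the case $m=k$ is the optimal bound of \cite{KOV17} for pure DP. The proof above assumes neither.

Evaluating \eqref{eq:main} term by term takes order $k^3$ operations when $m$ and $n$ are comparable, as noted in \cite{CR21}. Our proof pairs each candidate $t_\ell$ with its own threshold, which gives a cheaper expression.

\begin{corollary}\label{cor:fast}
In the setting of Theorem~\ref{thm:main},
\[
\dopt(\mathcal M;\eps_g)=\Big[\max_{\ell\in\{0,\dots,k+m\}}F_\ell(t_\ell\one)\Big]_+ ,
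\]
and this can be computed with $O(k^2)$ arithmetic operations and exponentials.
\end{corollary}

\begin{proof}
The formula follows from \eqref{eq:chain} and Theorem~\ref{thm:main}. Under either $P_{t_\ell\one}$ or $Q_{t_\ell\one}$, we have $S=I+2J$ for independent binomial variables $I$ and $J$, and the law of $J$ does not depend on $\ell$. Tabulate the two distribution functions of $J$ once. Each of the $O(k)$ probabilities
\[
\Pr[S\le\ell]=\sum_{i=0}^n\Pr[I=i]\,\Pr[J\le(\ell-i)/2]
\]
then takes $O(n+1)$ operations.
\end{proof}

\section{Conclusion}

We have derived the optimal non-adaptive composition bound for BR and pure DP mechanisms from a chord bound and the identity \eqref{eq:key}. The simplification comes from optimizing the offsets separately for each threshold test, where no positive parts remain.

The argument needs the total privacy loss to move in multiples of $\eps$, so that a BR bit decides a threshold test at only one value of the loss. This suggests where to look next. With unequal BR parameters, or with Gaussian noise in some rounds, a bit can decide the test at several values of the loss, and \eqref{eq:key} becomes a sum or integral of such terms. It would be interesting to know whether a smoothing argument still identifies the worst case in those settings.

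\end{document}
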